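# COMPLEXITY OF SECOND ORDER DUAL BOUNDS IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. [Indian J. Pure Appl. Math. 35 (2004), 699–708] attached four second order duals, (ND1)–(ND4), to a nonlinear program with cone constraints, and Ahmad and Agarwal [J. Nonlinear Sci. Appl. 3 (2010)] studied their converse duality. Such duals are recommended for the tighter bound they give at a prescribed point. We ask what it costs to compute that bound. For convex programs, the bounds from (ND1) and (ND4) are values of explicit convex programs. So are those from (ND2) and (ND3), provided the ranges of the objective and constraint Hessians meet only at zero. For convex quadratic programs with inequality constraints and any fixed list of Hessians, this condition gives a dichotomy: deciding whether (ND2) or (ND3) reaches a given bound takes polynomial time if it holds, and is NP-complete if it fails. For the nearest point problem on an intersection of balls, it is NP-hard to tell whether these two bounds are almost exact or zero. For general convex quadratic programs their decision problem is complete for the existential theory of the reals.

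*2020 Mathematics Subject Classification.* 90C30; 90C46; 90C60.

*Key words and phrases.* Nonlinear programming; second order duality; cone constraints; computational complexity.

## 1. Introduction

Chandra and Abha [5] gave four first order duals of the following problem.

**Problem (P)**

Minimize $f(x)$ subject to $g(x)\in C_2^*$, $x\in C_1$.

Yang et al. [16] extended them to second order, in the manner of Mangasarian [8]. To state the extensions, put

$$s=\nabla(f+y^Tg)(u)+\nabla^2(f+y^Tg)(u)p,$$

$$T_1=f(u)-\tfrac12p^T\nabla^2f(u)p,\qquad T_2=y^Tg(u)-\tfrac12p^T\nabla^2(y^Tg)(u)p,\qquad T_3=-u^Ts.$$

All four duals have the constraints $-s\in C_1^*$ and $y\in C_2$. They differ as follows.

**Problem (ND1)** Maximize $T_1+T_2+T_3$.

**Problem (ND2)** Maximize $T_1$ subject to $T_2+T_3\ge0$.

**Problem (ND3)** Maximize $T_1+T_3$ subject to $T_2\ge0$.

**Problem (ND4)** Maximize $T_1+T_2$ subject to $T_3\ge0$.

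Setting $p=0$ gives the duals of [5]. Hence, at a given point $u$, optimizing over $(y,p)$ gives a bound at least as tight as optimizing over $y$ alone. This is the advantage usually claimed for second order duals; see [2, 13]. With polyhedral cones, the first order bound at $u$ is found by linear programming. To our knowledge, the complexity of finding the second order bound has not been examined.

The converse duality theorems of Ahmad and Agarwal [2] suggest that the four duals are not alike. For (ND2) and (ND3), and only for these, they assume that the rows of $\nabla^2f(u)$ and $\nabla^2(y^Tg)(u)$ are linearly independent. As a condition on $2n$ vectors in $\mathbb R^n$, this cannot hold. It has a satisfiable form, namely that the two row *spaces* meet only at zero. We show that this form governs the complexity of the bound.

Theorems 1 and 2 give a convex reformulation, and a polynomial algorithm when the number of nonlinear variables is fixed. Both apply to (ND1) and (ND4), and under the row space condition to (ND2) and (ND3). Theorem 3 shows that *every* fixed list of positive semidefinite Hessians violating the condition makes (ND2) and (ND3) NP-complete. Theorem 4 proves inapproximability even when all Hessians are the identity. Theorem 5 determines the complexity for unrestricted convex quadratic data.

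The closest hardness results known to us concern primal nonconvex problems. Pardalos and Vavasis [10] treated quadratic programs with one negative eigenvalue, and Matsui [9] treated linear multiplicative programs. Lemma 3 below adapts Matsui's encoding. Optimization over efficient sets is also NP-hard [6]; see [12] for the strongly convex setting. Here the primal problem is convex and weak duality holds, and the difficulty is created by the choice of dual.

## 2. Notations and preliminaries

The sets $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ are closed convex cones, and $C^*=\{z:z^Tx\le0\text{ for all }x\in C\}$. The functions $f$ and $g$ are twice continuously differentiable. We write $f^*$ for the optimal value of (P), $|\cdot|$ for the Euclidean norm and $\operatorname{ran}$ for the range of a matrix. With $u$ fixed, put

$$a=\nabla f(u),\quad A=\nabla^2f(u),\quad c(y)=y^Tg(u),\quad b(y)=\nabla(y^Tg)(u),\quad B(y)=\nabla^2(y^Tg)(u).$$

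**Definition 1.** The *bound* $V_k(u)$ is the supremum of the objective of (ND$k$) over its feasible points with first component $u$. It is $-\infty$ if there are none.

**Definition 2.** The Hessians are *independent* at $u$ if $\operatorname{ran}A\cap\operatorname{ran}B(y)=\{0\}$ for all $y\in C_2$.

Only the second order Taylor polynomials at $u$ enter $V_k(u)$. We therefore use quadratic data as input. Complexity is measured in the Turing model.

**Definition 3.** A *convex quadratic program* is a problem (P) with $C_2=\mathbb R^m_+$, $C_1=\{x:Gx\ge0\}$ and convex $f,g_1,\dots,g_m$ of degree at most two, all coefficients being rational. The problem $\mathrm{BOUND}_k$ is the following. Given such a program and rational $u$ and $\theta$, decide whether (ND$k$) has a feasible point $(u,y,p)$ with objective value at least $\theta$.

**Definition 4.** A *pattern* is a list $(A_0;B_1,\dots,B_q)$ of rational positive semidefinite $r\times r$ matrices. A convex quadratic program has this pattern if the Hessians of $f,g_1,\dots,g_q$ are these matrices bordered by zeros, and the remaining $g_i$ are affine.

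For a convex quadratic program and $x=u+p$, expansion gives

$$s=\nabla(f+y^Tg)(x),\qquad T_1+T_2+T_3=(f+y^Tg)(x)-x^Ts. \tag{1}$$

By convexity, it follows that $V_k(u)\le V_1(u)\le f^*$. If $C_1=\mathbb R^n$, the constraint on $s$ reads $s=0$. Then (ND2) coincides with (ND3), and (ND1) with (ND4).

The first lemma is the standard Schur complement criterion.

**Lemma 1.** *Let $M\succeq0$. Then $\begin{pmatrix}M&v\\v^T&2\sigma\end{pmatrix}\succeq0$ if and only if $v\in\operatorname{ran}M$ and $\frac12p^TMp\le\sigma$ for one, equivalently every, solution of $Mp=v$.*

The next lemma is a variant of the result of Porkolab and Khachiyan [11] on semidefinite programs of fixed order. We need arbitrarily many additional linear unknowns, so we include a proof.

**Lemma 2.** *Fix $j$. Given rational linear inequalities in a symmetric $j\times j$ matrix $X$ and any number of further unknowns, one can decide in polynomial time whether there is a solution with $X\succeq0$.*

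**Proof.** Put $d=j(j+1)/2$, and measure matrices by their largest absolute entry. Let $Z\subseteq\mathbb R^d$ be the projection of the solution set of the inequalities. It is an intersection of finitely many half-spaces, each of polynomial encoding size [14, Theorem 10.2]. Their number may be exponential.

We use the following estimate. Let $\varphi$ be a fixed semialgebraic function defined over $\mathbb Q$, and let $z$ be a rational argument of size $\ell$. Then $\varphi(z)=0$ or $2^{-O(\ell)}\le|\varphi(z)|\le2^{O(\ell)}$. Indeed, finitely many fixed integer polynomials $P(z,t)$ describe the graph of $\varphi$. The number $\varphi(z)$ is a root of one of the $P(z,\cdot)$ that does not vanish identically, and Cauchy's root bound applies.

Apply this to the least norm of a positive semidefinite matrix satisfying $d+1$ linear inequalities. We obtain an integer $R$ of polynomial size with this property: if $d+1$ of the half-spaces share a positive semidefinite matrix, they share one of norm at most $R$. By Helly's theorem, we may replace $Z$ by $Z_R=Z\cap[-R,R]^d$. If $Z_R$ is empty, the answer is no.

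Suppose that $Z_R$ is nonempty and the answer is no. By Helly's theorem, some $d+1$ of the half-spaces share no positive semidefinite matrix in the cube. The maximum of $\lambda_{\min}$ over their intersection with the cube is negative. By the estimate it is at most $-\gamma$, where $\gamma>0$ has polynomial size and depends only on the input length. Put

$$W=\{X:\operatorname{dist}(X,Z_R)\le\gamma/(4j),\ \ X+\tfrac14\gamma I\succeq0\}.$$

Since $\lambda_{\min}$ is $j$-Lipschitz, $W$ is empty if the answer is no. It contains a cube of half-side $\gamma/(4j)$ if the answer is yes. Linear programming and symmetric Gaussian elimination separate points from $W$ in polynomial time. The ellipsoid method [7, Chapter 3] therefore distinguishes the two cases. ∎

**Lemma 3.** *From a 3SAT formula one can compute in polynomial time a rational matrix $E$ with $L$ columns, rational linear forms $\xi,\eta$ on $\mathbb R^L$ and a rational $\delta\in(0,\frac12)$ with the following properties. On the unit simplex $\Delta\subset\mathbb R^L$ we have $0\le\xi,\eta\le1$, the set $Y=\{\lambda\in\Delta:E\lambda=0\}$ is nonempty, and*

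*(i) if the formula is satisfiable, then $\eta=\xi^2$ at some point of $Y$;*

*(ii) otherwise, $\eta\ge\xi^2+\delta$ at every $\lambda\in\Delta$ with $|E\lambda|\le1$.*

**Proof.** Let the formula have $N$ variables and three literals in each clause. Take unknowns $z_i,Z_{ij}\in[0,1]$, $1\le i<j\le N$, with $Z_{ij}\ge z_i+z_j-1$. Represent literals by $z_i$ or $1-z_i$, and require the literals of each clause to sum to at least one. The choice $z_i=\frac12$, $Z_{ij}=0$ is feasible. Define

$$\xi_0=\sum_i4^{-i}z_i,\qquad \eta_0=\sum_i16^{-i}z_i+2\sum_{i<j}4^{-i-j}Z_{ij}.$$

A satisfying assignment, with $Z_{ij}=z_iz_j$, gives $\eta_0=\xi_0^2$.

At any feasible point,

$$z_iz_j-Z_{ij}\le\min\{z_iz_j,(1-z_i)(1-z_j)\}\le z_i(1-z_i).$$

The last step bounds the minimum by the average with weights $1-z_i$ and $z_i$. As $\sum_{j>i}4^{-j}\le4^{-i}/3$, we obtain

$$\eta_0-\xi_0^2\ge\tfrac13\sum_i16^{-i}z_i(1-z_i).$$

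If no $z_i$ lies in $[\frac13,\frac23]$, rounding gives a satisfying assignment. For an unsatisfiable formula, therefore, $\eta_0-\xi_0^2\ge\frac2{27}16^{-N}\ge16^{-N-1}$.

Introduce slack variables, each of which is at most $2$. Let $L-1$ be the resulting number of unknowns, and add one more so that the sum of all is $S=2L$. Divide the unknowns by $S$ to obtain $\lambda\in\Delta$, and homogenize the equations as $E\lambda=0$. Put

$$\xi=\xi_0/S,\qquad\eta=\eta_0/S^2,\qquad\delta=16^{-N-1}/(2S^2).$$

The coefficients of $\xi$ and $\eta$ lie in $[0,1]$, and (i) holds. In the unsatisfiable case, $\eta-\xi^2\ge2\delta$ on $Y$.

Finally, $\eta-\xi^2$ is $3$-Lipschitz on $\Delta$ in the $\ell_1$ norm. Hoffman's error bound [14, Theorem 10.5] gives $\operatorname{dist}_1(\lambda,Y)\le H|E\lambda|$ on $\Delta$, with a computable $H$ of polynomial size. Multiplying $E$ by $3H/\delta$ gives (ii). ∎

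**Lemma 4.** *Let $\hat Y=\{y\ge0:Fy=h\}$ be nonempty and bounded, and let $\hat f,\hat g_i$ be convex quadratic functions of $x'$. Consider (P) with $C_1=\mathbb R^n$, $C_2=\mathbb R^m_+$ and*

$$f(x',x'')=\hat f(x')+h^Tx'',\qquad g(x',x'')=\hat g(x')-F^Tx''.$$

*The $x''$-components of the dual constraint $s=0$ read $Fy=h$. The program has a Slater point. Its optimal value is finite if $\hat f+y^T\hat g$ is bounded below for some $y\in\hat Y$.*

**Proof.** The first claim is immediate. Since $\hat Y$ is nonempty and bounded, Gordan's theorem gives $x''$ with $F^Tx''>0$. A large multiple of it yields a Slater point. For $y\in\hat Y$ and feasible $x$, we have $f\ge f+y^Tg=\hat f+y^T\hat g$. ∎

## 3. Complexity of the second order bounds

Let (SD$k$) be the problem obtained from (ND$k$), with $u$ fixed, by taking $y,v_1,v_2,\sigma_1,\sigma_2$ as variables, substituting

$$s=a+b(y)+v_1+v_2,\qquad T_1=f(u)-\sigma_1,\qquad T_2=c(y)-\sigma_2,\qquad T_3=-u^Ts,$$

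and adding the constraints

$$\begin{pmatrix}A&v_1\\v_1^T&2\sigma_1\end{pmatrix}\succeq0,\qquad\begin{pmatrix}B(y)&v_2\\v_2^T&2\sigma_2\end{pmatrix}\succeq0. \tag{2}$$

This is a convex conic program. It amounts to giving the two Hessians separate direction vectors, as is done for the objectives in [15]. The first case of the proof below is the extremal property of parallel sums [3].

**Theorem 1 (Convex reformulation).** *Let $A\succeq0$ and $B(y)\succeq0$ for all $y\in C_2$. Suppose that either*

*(i) $k\in\{1,4\}$, or*

*(ii) $k\in\{2,3\}$ and the Hessians are independent at $u$.*

*Then, for every $\theta$, (ND$k$) has a feasible point $(u,y,p)$ of value at least $\theta$ if and only if (SD$k$) has a feasible point of value at least $\theta$. In particular, $V_k(u)$ is the optimal value of (SD$k$).*

**Proof.** A feasible point of (ND$k$) gives one of (SD$k$) with the same value, by taking

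$$v_1=Ap,\quad v_2=B(y)p,\quad\sigma_1=\tfrac12p^TAp,\quad\sigma_2=\tfrac12p^TB(y)p.$$

Conversely, take a feasible point of (SD$k$). Add the matrices in (2) and apply Lemma 1. This gives $p$ with

$$(A+B(y))p=v_1+v_2,\qquad\tfrac12p^T(A+B(y))p\le\sigma_1+\sigma_2.$$

Passing to $(u,y,p)$ preserves $s$ and $T_3$ and does not decrease $T_1+T_2$. This settles (i).

In case (ii), Lemma 1 gives $v_1\in\operatorname{ran}A$ and $v_2\in\operatorname{ran}B(y)$. Hence $Ap-v_1=v_2-B(y)p$ lies in both ranges and is zero. Applying Lemma 1 to each matrix in (2) shows that neither $T_1$ nor $T_2$ decreases. ∎

**Theorem 2 (Few nonlinear variables).** *Fix $r$, and consider convex quadratic programs in which only $x_1,\dots,x_r$ occur nonlinearly. Then*

*(i) $\mathrm{BOUND}_1$ and $\mathrm{BOUND}_4$ are decidable in polynomial time;*

*(ii) $\mathrm{BOUND}_2$ and $\mathrm{BOUND}_3$ are in NP, and are decidable in polynomial time on programs with independent Hessians.*

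**Proof.** The condition $-s\in C_1^*$ means that $s=G^T\mu$ for some $\mu\ge0$. The constraints (2) force $v_1$ and $v_2$ to vanish outside the first $r$ coordinates, and reduce to one semidefinite constraint of order $2r+2$. All other conditions in (SD$k$) are linear. Theorem 1 and Lemma 2 give the polynomial time assertions.

For membership in NP, note that only the first $r$ coordinates $p'$ of $p$ occur in the dual. After adding slacks, its constraints and the threshold take the form

$$M(p')z=h(p'),\qquad z\ge0,$$

with entries of degree at most two in $p'$. If this system is solvable for some $p'$, it has a basic solution. The certificate is the choice of rows and columns of the basis matrix.

By Cramer's rule, we must then decide whether some $p'\in\mathbb R^r$ satisfies a polynomial number of polynomial sign conditions. These polynomials have polynomial degree and size, and can be computed by interpolation. For fixed $r$, such a question is decidable in polynomial time [4, Chapter 13]. ∎

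**Theorem 3 (Dichotomy).** *Fix a pattern $(A_0;B_1,\dots,B_q)$, put $B=B_1+\dots+B_q$, and let $k\in\{2,3\}$. For convex quadratic programs with this pattern, the following hold.*

*(i) If $\operatorname{ran}A_0\cap\operatorname{ran}B=\{0\}$, then $\mathrm{BOUND}_k$ is decidable in polynomial time.*

*(ii) Otherwise $\mathrm{BOUND}_k$ is NP-complete. It is NP-hard even to decide whether $V_k(0)>-\infty$, for programs with $C_1=\mathbb R^n$, a Slater point and finite optimal value.*

**Proof.** The range of a nonnegative combination of the $B_i$ lies in $\operatorname{ran}B$. Thus (i), and membership in NP, follow from Theorem 2.

For (ii), fix a nonzero rational $e\in\operatorname{ran}A_0\cap\operatorname{ran}B$. Two positive semidefinite matrices can be diagonalized by one congruence, say

$$U^TA_0U=\operatorname{diag}(\alpha_j),\qquad U^TBU=\operatorname{diag}(\beta_j).$$

Put $\tilde e=U^Te$ and $J=\{j:\tilde e_j\ne0\}$. By the choice of $e$, the set $J$ is nonempty and $\alpha_j,\beta_j>0$ for $j\in J$. Hence, for $t\ge0$, the equation

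$$(A_0+tB)p'=-e \tag{3}$$

is solvable, and every solution satisfies

$$\tfrac t2\,p'^TBp'=\psi(t):=\frac12\sum_{j\in J}\frac{t\beta_j\tilde e_j^2}{(\alpha_j+t\beta_j)^2},\qquad p'^TA_0p'\le\sum_{j\in J}\frac{\tilde e_j^2}{\alpha_j}. \tag{4}$$

The rational function $\psi$ takes rational values at rational $t\ge0$, so its Taylor coefficients at zero are rational. Thus there are rational constants $\psi_1,\psi_2,C$, depending only on the pattern and $e$, such that

$$|\psi(t)-\psi_1t+\psi_2t^2|\le Ct^3\quad(0\le t\le1),\qquad\psi_2=\sum_{j\in J}\frac{\beta_j^2\tilde e_j^2}{\alpha_j^3}>0,\qquad C>0. \tag{5}$$

Given a 3SAT formula, take the data of Lemma 3 and put $\nu=\min\{1,\psi_2\delta/(4C)\}$. Let

$$\hat Y=\{y=(y_1,\dots,y_q,\lambda):\lambda\in Y,\ \ y_1=\dots=y_q=\nu\xi(\lambda)\}.$$

Let $c_i$ be the coefficients of the linear form

$$c(y)=\psi_1\nu\,\xi(\lambda)-\psi_2\nu^2\Big(\eta(\lambda)-\frac\delta2\sum_j\lambda_j\Big).$$

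Apply Lemma 4 with

$$\hat f=\tfrac12x'^TA_0x'+e^Tx',\qquad\hat g_i=\tfrac12x'^TB_ix'+c_i,$$

where $B_i=0$ for $i>q$. The resulting program has the prescribed pattern and a Slater point. Its value is finite because (3) is solvable.

At $u=0$, the dual constraints say that $y\in\hat Y$, that (3) holds with $t=\nu\xi$, and that $T_2=c(y)-\psi(\nu\xi)\ge0$. By (5),

$$\Big|T_2-\psi_2\nu^2\Big(\xi^2-\eta+\frac\delta2\Big)\Big|\le C\nu^3\le\frac{\psi_2\nu^2\delta}4.$$

By Lemma 3, $T_2>0$ somewhere on $\hat Y$ if the formula is satisfiable, and $T_2<0$ throughout $\hat Y$ otherwise. So $V_k(0)>-\infty$ exactly when the formula is satisfiable.

By (4), every feasible point has value at least a fixed rational $\theta$. The same reduction therefore applies to $\mathrm{BOUND}_k$. ∎

The case $r=q=1$, $A_0=B_1=1$ is already hard. It is a linear program with the term $\frac12x_1^2$ added to the objective and to one constraint. If that term is removed from either place, or changed to $\frac12x_2^2$ in one of them, the problem becomes polynomial.

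The next theorem shows that strong convexity, perfect conditioning and a good choice of $u$ do not remove the difficulty.

**Theorem 4 (Inapproximability).** *Let $k\in\{2,3\}$ and let $\varepsilon\in(0,1)$ be rational. Consider the programs*

$$\text{Minimize }\tfrac12|x|^2\quad\text{subject to}\quad g_i(x)=\tfrac12(|x-w_i|^2-\rho_i)\le0,\quad i=1,\dots,m,$$

*that have a Slater point and $f^*>\frac14$, together with points $u$ within distance $\varepsilon$ of the optimal solution. It is NP-hard to distinguish between*

*(i) $V_k(u)\ge(1-\varepsilon)f^*$, and*

*(ii) $V_k(u)=0$.*

*In both cases $V_1(u)=V_4(u)=f^*$.*

**Proof.** The last assertion follows from (1) and Lagrangian duality. For the reduction, take the data of Lemma 3 and put $\nu=\delta/2$. On $\Delta$, define

$$\tau=\nu\xi,\qquad\phi=\frac{1+2\tau}{1+\tau},\qquad\chi=1+2\nu\xi-\nu^2(\eta-\nu).$$

Then $0<\chi<2$. The identity $\phi^2=1+2\tau-\tau^2+\tau^4/(1+\tau)^2$ gives

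$$\chi-\phi^2=\nu^2(\xi^2-\eta+\nu)-\frac{\tau^4}{(1+\tau)^2}.$$

If the formula is satisfiable, it follows that $\chi\ge\phi^2$ at some point of $Y$. If it is not, then

$$\chi\le\phi^2-\nu^3\qquad\text{whenever }\lambda\in\Delta\text{ and }|E\lambda|\le1. \tag{6}$$

Choose an integer $R\ge6/\varepsilon$ of polynomial size with $R^2>8/\nu^3$. Put

$$u=(1,0,0),\qquad w(\lambda)=\big(R(1+\tau),\ 1+2\tau,\ 4E\lambda\big).$$

Let $w_i$ and $\chi_i$ be the values of the affine functions $w$ and $\chi$ at the $i$th vertex of $\Delta$. Put $\rho_i=|u-w_i|^2-\chi_i/R^2$, which is positive. Then $g_i(u)=\chi_i/(2R^2)$.

We first determine the dual feasible points at $u$. The choice $y=0$ forces $p=-u$, and is feasible with value $0$. Any other $y$ has the form $t\lambda$ with $t>0$ and $\lambda\in\Delta$. The constraints then become

$$u+p=\frac t{1+t}\,w(\lambda),\qquad R^2|p|^2\le\chi(\lambda), \tag{7}$$

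and the objective is $\frac12-\frac12|p|^2$.

Suppose that the formula is satisfiable. Take $\lambda\in Y$ with $\chi\ge\phi^2$, and choose $t$ with $t/(1+t)=1/(R(1+\tau))$. Then $p=(0,\phi/R,0)$ satisfies (7). Hence

$$V_k(u)\ge\tfrac12-R^{-2}. \tag{8}$$

Suppose that it is unsatisfiable and that (7) holds. The squared distance from $u$ to the line spanned by $w(\lambda)$ is $\kappa/(1+\kappa)$, where

$$R^2\kappa=\phi^2+\frac{16|E\lambda|^2}{(1+\tau)^2}.$$

So (7) implies $\kappa/(1+\kappa)\le\chi/R^2$. Therefore

$$\phi^2+4|E\lambda|^2\le R^2\kappa\le\chi+\frac{\chi^2}{R^2-\chi}\le\chi+\frac8{R^2}<\chi+\nu^3<3.$$

This gives $|E\lambda|<1$ and $\phi^2<\chi+\nu^3$, contrary to (6). Thus $y=0$ is the only feasible multiplier, and $V_k(u)=0$.

It remains to locate the primal solution $x^*$. At $\hat x=(1+R^{-2},0,0)$ we have

$$g_i(\hat x)\le R^{-2}-(R-1)R^{-2}+\tfrac12R^{-4}<0.$$

So $\hat x$ is a Slater point and $2f^*\le|\hat x|^2\le1+3R^{-2}$. Together with (8), this gives $V_k(u)\ge(1-5R^{-2})f^*\ge(1-\varepsilon)f^*$ in the satisfiable case.

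Now take any $\lambda\in Y$ and write $w(\lambda)=(W_1,W_2,0)$. Then $W_1-1\ge R/2$ and $0<W_2\le2$. Expanding $\sum\lambda_ig_i(x^*)\le0$ about $u$ gives $(w(\lambda)-u)^T(x^*-u)\ge0$. Consequently

$$|x^*|^2\ge\frac{(W_1-1)^2}{(W_1-1)^2+W_2^2}\ge1-16R^{-2},$$

and $f^*>\frac14$. Since $x^*$ is the projection of the origin on the feasible set,

$$|\hat x-x^*|^2\le|\hat x|^2-|x^*|^2\le19R^{-2}.$$

Hence $|u-x^*|\le6/R\le\varepsilon$. ∎

Finally we allow arbitrary Hessians. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

We use the following result of Abrahamsen et al. [1, Theorem 7]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ has a solution in $[\frac12,2]^N$.

**Theorem 5 (Unrestricted Hessians).** *For convex quadratic programs, $\mathrm{BOUND}_2$ and $\mathrm{BOUND}_3$ are $\exists\mathbb R$-complete. They remain so when $C_1=\mathbb R^n$, $\theta=f(u)$, and the program has a Slater point and finite optimal value.*

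**Proof.** Membership is clear, since the dual constraints are polynomial.

Take a system as above, and list its nonlinear equations as $X_{i(\ell)}X_{j(\ell)}=1$, $\ell=1,\dots,K$. Let $\hat Y$ be the polytope given by $y_0=1$, by $\frac12\le y_i\le2$ for $1\le i\le N$, and by the linear equations of the system, written with slack variables. We may assume that $\hat Y$ is nonempty. Otherwise we replace the system by the unsolvable one $X_1=1$, $X_1+X_1=X_2$, $X_2X_2=1$.

Apply Lemma 4 with $x'=(\alpha,\beta)\in\mathbb R^K\times\mathbb R^K$ and

$$\hat f=\tfrac12|\alpha-\beta|^2-\sum_\ell\alpha_\ell,\qquad\hat g_0=3K+\tfrac12|\beta|^2,$$

$$\hat g_i=\tfrac12\sum_{\ell:\,i(\ell)=i}\alpha_\ell^2-\sum_{\ell:\,j(\ell)=i}\beta_\ell\qquad(1\le i\le N).$$

Put $\hat g_i=0$ for the slack indices. For $y\in\hat Y$, the function $\hat f+y^T\hat g$ is strongly convex. So the program has a Slater point and finite value.

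Take $u=0$ and $\theta=f(0)=0$, and write $p'=(\alpha,\beta)$. The objective $T_1=-\frac12|\alpha-\beta|^2$ reaches $\theta$ exactly when $\alpha=\beta$. In that case, $s=0$ and $y\ge0$ are equivalent to

$$y\in\hat Y,\qquad y_{i(\ell)}\alpha_\ell=1,\qquad\beta_\ell=y_{j(\ell)}\quad(1\le\ell\le K).$$

These conditions and $\alpha=\beta$ can be met exactly when $X_i=y_i$ solves the system. The remaining constraint then holds automatically, because

$$T_2=3K-\tfrac12\sum_\ell\big(y_{j(\ell)}+y_{j(\ell)}^2\big)\ge0.$$

This completes the reduction. ∎

## Conclusion

For convex programs, (ND1) and (ND4) keep the two Hessian terms together, and their bounds at a given point are values of convex programs. The duals (ND2) and (ND3) separate these terms while making them share one vector $p$. Unless P = NP, a fixed pattern of Hessians makes their bounds tractable exactly when it satisfies the row space form of the independence hypothesis in [2].

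The hardness results concern a prescribed point $u$, which is the setting of the claim that second order bounds are tighter. They do not concern maximization over $u$ as well; in Theorem 4, for instance, that maximum is simply $f^*$. We do not know whether Theorem 5 remains true when all the data are strongly convex.
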